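# Exact Orders of Euler Approximations for Autonomous One-Sided Lipschitzian Differential Inclusions and Equations with a Hölder Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case error of the semi-discrete Euler scheme on uniform meshes for bounded autonomous differential inclusions that satisfy the *modified one-sided Lipschitz* condition with modulus $r^\alpha$, $0<\alpha<1$. In Hilbert spaces of dimension at least two the exact order is $1/(2-\alpha)$. For single-valued right-hand sides, where the scheme is the usual Euler method, the order is strictly higher and depends on the dimension. From dimension three on it equals $1/(2-2\alpha)$ for $\alpha\le1/3$ and $(1+\alpha)/(2-\alpha+\alpha^2)$ for $\alpha\ge1/3$. In all these cases the exact order in $W^{1,p}$ is $\alpha$ times the uniform one. For planar equations the uniform order is $\min\{1,1/(2-2\alpha)\}$, up to a logarithmic factor at $\alpha=1/2$.

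**Keywords.** Differential inclusions; Discrete approximations; One-sided Lipschitz condition; Exact order of convergence; Regularity of trajectories

**Mathematics Subject Classifications.** 34A60, 49M25, 65L70

## 1 Introduction

Consider the autonomous differential inclusion
$$\dot x(t)\in F(x(t))\ \text{ for a.e. } t\in T:=[0,1],\qquad x(0)=x_0, \tag{1.1}$$
in a real Hilbert space $H$, and its *semi-discrete approximation*
$$\dot y(t)\in F(y(t_j))\ \text{ for a.e. } t\in[t_j,t_{j+1}],\qquad y(0)=x_0, \tag{1.2}$$
where $h=1/k$ and $t_j=jh$. If $F$ is single-valued, then $y$ is the Euler polygon.

Donchev, Farkhi and Mordukhovich [6] introduced the *modified one-sided Lipschitz* (MOSL) condition. It requires the same pair of velocities to satisfy a one-sided Lipschitz (OSL) inequality and a continuity estimate with modulus $f$. The proof of [6, Theorem 3.1] matches the solutions of (1.1) and (1.2) within $C\sqrt h$, and their derivatives within $f(C\sqrt h)$. We ask how far these two estimates can be improved when $f(r)=r^\alpha$.

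The order $1/2$ for convex-valued OSL inclusions goes back to [5]. Order one is known for convex-valued inclusions that are Lipschitzian [7] or satisfy a strengthened OSL condition [9]; see also [1]. For $\alpha$-Hölder OSL equations the bound $O(h^\alpha)$ is proved in [4, Theorem 3.1]. For the related implicit scheme for monotone evolution equations, see [10]. A routine refinement of the argument in [6] gives the order $1/(2-\alpha)$, which exceeds both $1/2$ and $\alpha$. We claim no novelty for that upper bound.

We show that $1/(2-\alpha)$ is optimal for inclusions but never optimal for autonomous equations, and we find the exponents that replace it. Put
$$\rho:=\begin{cases}\dfrac1{2-2\alpha},&0<\alpha\le1/3,\\[2mm] \dfrac{1+\alpha}{2-\alpha+\alpha^2},&1/3\le\alpha<1.\end{cases}\tag{1.3}$$
Under assumptions (A1) and (A2) of Section 2, the exact worst-case orders are as follows.

| Right-hand side | Uniform norm | $W^{1,p}$, $1\le p\le\infty$ |
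|---|---|---|
| set-valued, $\dim H\ge2$ | $1/(2-\alpha)$ | $\alpha/(2-\alpha)$ |
| single-valued, $\dim H\ge3$ | $\rho$ | $\alpha\rho$ |
| single-valued, $\dim H=2$ | $\min\{1,1/(2-2\alpha)\}$ | not considered |

In the last row a factor $\log^2(1/h)$ separates our bounds when $\alpha=1/2$. At that value the three uniform orders are $2/3$, $6/7$ and $1$. For every $\alpha>1/2$, Euler's method has order one in the plane but not in $\mathbb R^3$. To our knowledge, the upper bounds for equations and the matching lower bounds below order one are new.

The threshold $1/3$ marks a change in the extremal example. Below it, a planar vortex gives the largest error. Above it, the largest error is attained in a thin helical tube, on which the field is a screw motion and outside which it is strongly dissipative.

Section 2 contains the assumptions and the elementary estimate. In Section 3 we prove that trajectories of equations have more regularity than Hölder continuity of $F$ suggests, and deduce the order $\rho$. Section 4 treats the plane. Section 5 gives the examples and the resulting exact orders.

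Throughout, $C$ is a generic constant depending only on $\alpha$, and $\asymp$ means comparability up to such constants for all small $h$. We write $\operatorname{osc}$ for the diameter of the range of a function or sequence. The points $t_j$ are called *nodes*, and the intervals $[t_j,t_{j+1}]$ *cells*.

## 2 Basic Assumptions and Preliminaries

Fix $0<\alpha<1$. The standing assumptions, with all constants normalized to one, are these.

**(A1)** The values of $F\colon H\rightrightarrows H$ are nonempty compact subsets of the closed unit ball.

**(A2)** For all $x,x'\in H$ and $v\in F(x)$ there is $v'\in F(x')$ such that
$$\langle x-x',v-v'\rangle\le|x-x'|^2\quad\text{and}\quad|v-v'|\le|x-x'|^\alpha.$$

Let $E_{\rm inc}(h)$ be the supremum, over all such $F$ and all $x_0$, of the Hausdorff distance in $C(T;H)$ between the solution sets of (1.1) and (1.2). Let $D^p_{\rm inc}(h)$ be the corresponding supremum for the sets of derivatives in $L^p(T;H)$. Restricting the suprema to single-valued $F$ defines $E_{\rm eq}(h)$ and $D^p_{\rm eq}(h)$.

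The following facts are established in [6, Lemma 2.2 and Parts 1 and 2 of the proof of Theorem 3.1].

**Lemma 2.1. (Matching of Trajectories)** *Both solution sets are nonempty. Given $\eta>0$, every solution $x$ of (1.1) can be matched with a solution $y$ of (1.2), and every such $y$ with such an $x$, so that a.e. on each cell*
$$\langle y(t_j)-x,\dot y-\dot x\rangle\le|y(t_j)-x|^2+\eta,\qquad|\dot y-\dot x|\le|y(t_j)-x|^\alpha+\eta.$$

For a pair $x,y$ we always write
$$\varepsilon:=h+\max_T|y-x|.$$

**Proposition 2.2. (Elementary Estimate)** *We have $E_{\rm inc}(h)\le Ch^{1/(2-\alpha)}$ and $D^\infty_{\rm inc}(h)\le Ch^{\alpha/(2-\alpha)}$.*

**Proof.** Take $\eta=h^2$ in Lemma 2.1. Then $|\dot y-\dot x|\le2\varepsilon^\alpha$ and
$$\tfrac12\tfrac d{dt}|y-x|^2\le2|y-x|^2+3h^2+2h\varepsilon^\alpha.$$
Gronwall's lemma gives $\varepsilon^2\le Ch\varepsilon^\alpha$, and both bounds follow. □

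**Lemma 2.3. (Decay of Speed)** *For single-valued $F$ the solution of (1.1) is unique and extends to $[0,\infty)$. The function $\exp(-t)|\dot x(t)|$ is nonincreasing. In particular, the total variation of $|\dot x|^2$ on $[0,2]$ is at most $C$.*

**Proof.** Existence follows by repeated use of Lemma 2.1. By (A2), $\exp(-t)|x_1(t)-x_2(t)|$ is nonincreasing for any two solutions of $\dot x=F(x)$. This gives uniqueness. Apply it to $x(\cdot+s)$ and $x$, divide by $s$, and let $s\downarrow0$. □

## 3 Regularity of Trajectories and Improved Estimates in Hilbert Spaces

In Sections 3 and 4 the mapping $F$ is single-valued and satisfies (A1) and (A2). Set
$$\sigma:=\min\Big\{\frac\alpha{1-\alpha},\frac{2\alpha}{1+\alpha}\Big\},\qquad\kappa:=\alpha+(1-\alpha)\sigma.$$
Then $\alpha<\sigma<1$, $\kappa\le\min\{2\alpha,1\}$ and $\rho=1/(2-\kappa)$.

The velocity $\dot x$ is clearly $\alpha$-Hölder. In the mean it has the larger exponent $\sigma$. The averaging in Step 1 below is a version of the transportation formula for enlargements of monotone operators [3], and the recursion in Step 2 is of Berens–Lorentz type [2]. The exponent $\alpha/(1-\alpha)$ also governs the regularity of particle paths in ideal fluids [8].

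**Theorem 3.1. (Additional Regularity of Trajectories)** *With $q:=1+1/\alpha$, we have*
$$\|\dot x(\cdot+s)-\dot x\|_{L^q(T;H)}\le Cs^\sigma,\qquad0<s\le1.$$

**Proof.** Let $\|\cdot\|$ be the $L^q$-norm for the probability measure $\exp(-t)\,dt$ on $[0,\infty)$. Note that $\|g(\cdot+s)\|\le2\|g\|$ for $0\le s\le1$. For $0<\tau\le1$ define
$$M(\tau):=\sup_{0\le s\le\tau}\|\dot x(\cdot+s)-\dot x\|,\qquad X(t):=\frac1\tau\int_0^\tau x(t+s)\,ds.\tag{3.1}$$

**Step 1.** We show that $X$ almost solves the equation. Let
$$W(t):=\frac1{2\tau}\int_0^\tau|x(t+s)-X(t)|^2ds\le\frac{\tau^2}2,\qquad m:=2W-\dot W.$$
Average over $s\in[0,\tau]$ the first inequality of (A2) for the points $z$ and $x(t+s)$. This gives
$$\langle z-X,F(z)-\dot X\rangle\le|z-X|^2+m\quad\text{for all }z\in H.\tag{3.2}$$
The choice $z=X$ shows that $m\ge0$. Integration by parts gives $\int_0^\infty m\exp(-t)\,dt\le\tau^2$.

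Put $g:=F(X)-\dot X$. Where $g\ne0$, take $z=X+\lambda g/|g|$ with $\lambda:=(|g|/4)^{1/\alpha}\le1$. By (3.2) and Hölder continuity,
$$\lambda|g|\le\lambda^{1+\alpha}+\lambda^2+m\le\tfrac12\lambda|g|+m.$$
Hence $|g|^q\le Cm$ and $\|g\|\le C\tau^{2/q}$.

**Step 2.** The value of $s\mapsto x(t+s)-s\dot x(t)$ at $\tau/2$ differs from its mean over $[0,\tau]$ by at most its variation. Thus
$$|x(t+\tau/2)-X(t)|\le\int_0^\tau|\dot x(t+s)-\dot x(t)|\,ds.$$
Step 1 and the inequalities of Jensen and Minkowski now yield
$$\|\dot x(\cdot+\tau/2)-\dot X\|\le C\tau^{2/q}+(\tau M(\tau))^\alpha.\tag{3.3}$$

We estimate $\dot x(t+s)-\dot x(t)$ for $s\le\theta\tau$, where $0<\theta<1$. The times $t\le\tau/2$ contribute at most $\tau^{\alpha+1/q}\le\tau^{2/q}$ to its norm. For $t\ge\tau/2$ use (3.3) twice, together with $\|\ddot X\|\le M(\tau)/\tau$. The result is
$$M(\theta\tau)\le C\tau^{2/q}+3(\tau M(\tau))^\alpha+2\theta M(\tau).$$
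Fix $\theta$ with $4\theta\le\theta^\sigma$, and put $N_n:=\theta^{-n\sigma}M(\theta^n)$. The definition of $\sigma$ ensures that $2/q\ge\sigma$ and $\alpha(1+\sigma)\ge\sigma$. Therefore
$$N_{n+1}\le C+CN_n^\alpha+\tfrac12N_n\le C+\tfrac34N_n.$$
Since $N_0\le2$, we get $N_n\le C$. As $M$ is nondecreasing, $M(s)\le Cs^\sigma$. □

Next we isolate the leading term of the error. For $0\le\tau\le1$ write $x^\tau:=x(\cdot+\tau)$ and $e^\tau:=y-x^\tau$. Positive shifts will be needed in Section 4.

**Lemma 3.2. (Error Balance)** *Suppose that $|x^\tau-x|\le8\varepsilon$ on the cell $J=[t_j,t_{j+1}]$. Then $|\dot e^\tau|\le9\varepsilon^\alpha$ a.e. on $J$, and*
$$|e^\tau(t_{j+1})|^2-|e^\tau(t_j)|^2=h\int_J\langle\dot x,\dot e^\tau\rangle\,dt+b_j^\tau,\tag{3.4}$$
*where*
$$b_j^\tau\le4h|e^\tau(t_j)|^2+Ch^2\big(h+\varepsilon^{2\alpha}+\operatorname{osc}_J|\dot x^\tau|^2\big).\tag{3.5}$$

**Proof.** The first assertion follows from $|y(t_j)-x^\tau|\le9\varepsilon$. With $\theta:=t-t_j$ we have
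$$\tfrac d{dt}|e^\tau|^2=2\langle y(t_j)-x^\tau,\dot e^\tau\rangle+2\theta\langle\dot y,\dot e^\tau\rangle.$$
By (A2) the first term is at most $4|e^\tau(t_j)|^2+4h^2$. The second equals
$$h\langle\dot x,\dot e^\tau\rangle+h\langle\dot y-\dot x,\dot e^\tau\rangle+(\theta-h/2)\big(|\dot y|^2+|\dot e^\tau|^2-|\dot x^\tau|^2\big).$$
Integrate over $J$, where $\dot y$ is constant and $\theta-h/2$ has mean zero. □

For $\tau=0$, Lemmas 2.3 and 3.2 and the discrete Gronwall inequality give
$$\varepsilon^2\le Ch\,(h+\varepsilon^{2\alpha}+Q),\qquad Q:=\max_j\Big|\int_0^{t_j}\langle\dot x,\dot e^0\rangle\,dt\Big|.\tag{3.6}$$

**Theorem 3.3. (Improved Order for Equations)** *In every Hilbert space, $E_{\rm eq}(h)\le Ch^\rho$ and $D^\infty_{\rm eq}(h)\le Ch^{\alpha\rho}$.*

**Proof.** For $X$ from (3.1), Theorem 3.1 gives
$$\|\dot x-\dot X\|_{L^1(T;H)}\le C\tau^\sigma,\qquad\|\ddot X\|_{L^1(T;H)}\le C\tau^{\sigma-1}.$$
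Write $\dot x=(\dot x-\dot X)+\dot X$ in $Q$ and integrate the second term by parts. Since $|e^0|\le\varepsilon$ and $|\dot e^0|\le\varepsilon^\alpha$,
$$Q\le C(\varepsilon^\alpha\tau^\sigma+\varepsilon\tau^{\sigma-1}).$$
The choice $\tau=(\varepsilon/3)^{1-\alpha}\le1$ gives $Q\le C\varepsilon^\kappa$. Now (3.6) implies $\varepsilon^2\le Ch\varepsilon^\kappa$, that is, $\varepsilon\le Ch^\rho$. The bound for derivatives follows from $|\dot e^0|\le\varepsilon^\alpha$. □

## 4 Higher Order of Approximation in the Plane

Let $H=\mathbb C$. Lemma 3.2 controls the distances from $y(t)$ to $x(t)$ and to $x(t+\tau)$. In the plane these two distances determine $y(t)$ up to a reflection, whereas in space $y(t)$ can still rotate about the chord. The next lemma quantifies the planar statement.

**Lemma 4.1. (Rigidity of Planar Triangles)** *Let $(v_j)$ and $(u_j)$ be finite sequences in $\mathbb C$ with $|v_j|\le\varepsilon$ and $\varepsilon/4\le|u_j|\le8\varepsilon$. Suppose that each of $|v_j|^2$, $|u_j|^2$ and $|v_j-u_j|^2$ has oscillation at most $m^2$. Suppose also that $\operatorname{osc}u_j\le m$ and $|v_{j+1}-v_j|\le m$. Then $\operatorname{osc}v_j\le Cm$.*

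**Proof.** By scaling let $\varepsilon=1$. We may assume $m\le1$. Write $v_j=(\xi_j+i\eta_j)u_j/|u_j|$. From
$$\xi_j=\frac{|v_j|^2+|u_j|^2-|v_j-u_j|^2}{2|u_j|},\qquad\eta_j^2=|v_j|^2-\xi_j^2$$
we obtain $\operatorname{osc}\xi_j\le Cm^2$ and $\operatorname{osc}|\eta_j|\le Cm$. Moreover $\operatorname{osc}(u_j/|u_j|)\le Cm$, so $|\eta_{j+1}-\eta_j|\le Cm$. If $\eta_j$ changes sign, then one of the numbers $|\eta_j|$ is at most $Cm$, and hence all of them are. In either case $\operatorname{osc}\eta_j\le Cm$, which proves the lemma. □

We combine this with a dyadic summation in the manner of Young [11].

**Theorem 4.2. (Planar Equations)** *If $\dim H=2$, then for small $h$*
$$E_{\rm eq}(h)\le C\begin{cases}h^{1/(2-2\alpha)},&\alpha<1/2,\\ h\log^2(1/h),&\alpha=1/2,\\ h,&\alpha>1/2.\end{cases}$$

**Proof.** By Theorem 3.3 we may assume $\varepsilon\le1/3$. Let $\Gamma$ be $\varepsilon^{2\alpha-1}$, $\log^2(1/\varepsilon)$ or $1$ in the three respective cases, so that $\Gamma\ge\max\{1,\varepsilon^{2\alpha-1}\}$. Since $\varepsilon\ge h$, it suffices to prove $\varepsilon\le Ch\Gamma$. This is immediate unless
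$$h\varepsilon^{2\alpha}\le\varepsilon^2,\tag{4.1}$$
which we now assume. By (3.6) it remains to show that $Q\le C\varepsilon\Gamma$.

**Step 1. Intervals of comparable speed.** For each $V\in\{1,\frac12,\frac14,\dots\}$ with $V\ge64\varepsilon^\alpha$, let $I_V$ be the union of the cells $[t_j,t_{j+1}]$ with
$$V/2<\exp(-t_j)|\dot x(t_j)|\le V.$$
By Lemma 2.3 each $I_V$ is an interval, and $|\dot x|\le C\varepsilon^\alpha$ on the cells belonging to none of them. Those cells contribute at most $C\varepsilon^{2\alpha}\le C\varepsilon\Gamma$ to $Q$.

Fix a nonempty $I=I_V$, of length $|I|$. Put $\tau:=\varepsilon/V\in[h,1]$ and $u:=x^\tau-x$. Between the left end of $I$ and time $2$ we have $|\dot x|\le8V$, and hence
$$|\dot x(t)-\dot x(t')|\le8(V|t-t'|)^\alpha.\tag{4.2}$$
On a cell of $I$ this gives $|u-\tau\dot x(t_j)|\le16\tau\varepsilon^\alpha\le\varepsilon/4$. Thus $\varepsilon/4\le|u|\le8\varepsilon$ on $I$, and Lemma 3.2 applies there to both $e^0$ and $e^\tau$.

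For an interval $J\subset I$ made of cells, with left end $s$, define
$$R(J):=\sum_{r\in\{0,\tau\}}\ \max_{t_j\in J}\Big|\int_s^{t_j}\langle\dot x-\dot x(s),\dot e^r\rangle\,dt\Big|,\qquad O(J):=\sum_{r\in\{0,\tau\}}\operatorname{osc}_{t_j\in J}e^r(t_j),$$
$$\mu(J):=\sum_{[t_j,t_{j+1}]\subset J}\Big(|b_j^0|+|b_j^\tau|+\big||u(t_{j+1})|^2-|u(t_j)|^2\big|\Big).$$
By (3.5), (4.1) and Lemma 2.3, the positive parts of the $b_j^r$ have sum at most $C\varepsilon^2$ over $I$. By (3.4), $|\sum_jb_j^r|\le C\varepsilon^2+hR(I)$. Also $\frac d{dt}|u|^2\le2|u|^2\le C\varepsilon^2$, so $|u|^2$ has variation at most $C\varepsilon^2$ on $I$. Consequently
$$\mu(I)\le C(\varepsilon^2+hR(I)).\tag{4.3}$$

**Step 2. Oscillation of the error.** Suppose that $|J|\le\ell$, where $\ell\ge\tau$. Put $v^r:=e^r-\frac h2\dot x(s)$, so that $v^\tau=v^0-u$ and $|v^0|\le\varepsilon$. At every node $t\in J$, identity (3.4) gives
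$$|v^r(t)|^2-|v^r(s)|^2=h\int_s^t\langle\dot x-\dot x(s),\dot e^r\rangle+\sum_{s\le t_j<t}b_j^r.$$
So $|v^0|^2$, $|v^0-u|^2$ and $|u|^2$ oscillate by at most $2(hR(J)+\mu(J))$ over the nodes of $J$. By (4.2), $\operatorname{osc}_Ju\le8\tau(V\ell)^\alpha$. The increment of $v^0$ over a cell is at most $h\varepsilon^\alpha\le\tau(V\ell)^\alpha$. Lemma 4.1 therefore yields
$$O(J)\le C\big(hR(J)+\mu(J)\big)^{1/2}+C\tau(V\ell)^\alpha.\tag{4.4}$$

**Step 3. Summation over scales.** Let $\ell_0\in[\tau,2\tau]$ be a multiple of $h$. Put $\ell_n:=2^n\ell_0$, and let $N\ge0$ be the first index with $\ell_N\ge|I|$. Let $\mathcal P_n$ be the partition of $I$, starting from the left, into intervals of length $\ell_n$, the last one possibly shorter. Set
$$R_n:=\sum_{J\in\mathcal P_n}R(J),\qquad R^*:=\max_{0\le n\le N}R_n\ge R(I).$$
By (4.2), $R_0\le C\varepsilon^{2\alpha}|I|$. If $J\in\mathcal P_n$ is the union of two intervals $J',J''\in\mathcal P_{n-1}$, then splitting the integrals gives
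$$R(J)\le R(J')+R(J'')+8(V\ell_n)^\alpha O(J).$$
For $1\le n\le N$ the partition $\mathcal P_n$ has at most $3|I|/\ell_n$ members. Put $g_n:=(V\ell_n)^{\alpha-1/2}$. From (4.3), (4.4) and the Cauchy–Schwarz inequality,
$$R_n-R_{n-1}\le Cg_n(V|I|)^{1/2}\big(\varepsilon+(hR^*)^{1/2}\big)+C\varepsilon g_n^2|I|.$$
The numbers $V\ell_n$ form a geometric progression in $[\varepsilon,2]$, so $\sum g_n^2\le(\sum g_n)^2\le C\Gamma$. Hence
$$R^*\le C\varepsilon\Gamma|I|+C(\Gamma V|I|)^{1/2}\big(\varepsilon+(hR^*)^{1/2}\big).$$
Since $h\le\varepsilon$ and $V\le1$, it follows that $R^*\le C\varepsilon(\Gamma|I|+V)$.

Thus $I_V$, or an initial part of it, contributes at most $R(I_V)+CV\varepsilon\le C\varepsilon(\Gamma|I_V|+V)$ to $Q$. Summing over $V$ gives $Q\le C\varepsilon\Gamma$. □

## 5 Extremal Examples and Exact Orders of Approximation

All our examples come from one family of mappings on $\mathbb R\times\mathbb C$. Let $0<\delta\le1$ and $\omega:=\delta^{\alpha-1}$. We use two choices of further parameters:

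- the *straight vortex*: $\lambda:=\delta$ and $a:=0$;
- the *helical vortex*, defined for $\alpha>1/3$: $\lambda:=\omega^{-2/(1+\alpha)}$ and $a:=\lambda^\alpha=\omega^{-\sigma}$.

In both cases
$$\delta\le\lambda\le1,\qquad a\le\lambda^\alpha,\qquad(\omega a)^2\le\lambda^{\alpha-1}\le\omega.\tag{5.1}$$
For the helical vortex, the inequality $\delta\le\lambda$ is where the restriction on $\alpha$ enters.

Let $P$ be the nearest-point projection onto the disk $\{|u|\le2\delta\}$. Let $\chi$ be the continuous function that equals $1$ on $[0,2\lambda]$, vanishes on $[3\lambda,\infty)$, and is affine in between. Put
$$\gamma(z):=\frac a\omega\exp(i\omega z),\qquad u:=w-\gamma(z),\qquad\phi(s):=\big(\min\{s,3\lambda\}^\alpha-\delta^\alpha\big)_+,$$
and define
$$A(z,w):=i\omega\chi(|u|)\big(\gamma(z)+Pu\big),\qquad B(z,w):=\phi(|u|)\frac u{|u|},\qquad G_\pm:=\pm A-\Lambda B,$$
where $\Lambda:=58/(1-2^{-\alpha})$ and $B=0$ at $u=0$. In the *core* $|u|\le\delta$ we have $G_\pm(z,w)=\pm i\omega w$. For the straight vortex none of these mappings depends on $z$.

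**Lemma 5.1. (Uniform Bounds for Vortices)** *With $C$ independent of $\delta$, the mappings $G_\pm$ are bounded by $C\lambda^\alpha$, are $\alpha$-Hölder with constant $C$, and satisfy*
$$\langle w-w',G_\pm(z,w)-G_\pm(z',w')\rangle\le C|z-z'|^2.\tag{5.2}$$

**Proof.** By (5.1), $\omega|\gamma+Pu|\le3\lambda^\alpha$ and $|B|\le3\lambda^\alpha$. For fixed $\delta$ the mappings are Lipschitz, so we may work with their derivatives almost everywhere.

First regard $A$ and $B$ as functions of $(z,u)$, and write $s=|u|$. Both derivatives of $A$ vanish for $s>3\lambda$. For $s<3\lambda$,
$$\|\partial_uA\|\le3\lambda^{\alpha-1}+\omega\min\{1,2\delta/s\}\le11s^{\alpha-1},\qquad|\partial_zA|\le\omega a\le\lambda^{\alpha-1}.$$
The matrix $S:=\partial_uB$ is symmetric with eigenvalues $\phi'(s)$ and $\phi(s)/s$. Hence
$$0\le S\le\min\{\omega,s^{\alpha-1}\},\qquad S\ge(1-2^{-\alpha})s^{\alpha-1}\ \text{ for }2\delta<s<3\lambda.\tag{5.3}$$
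The integral of $|u|^{\alpha-1}$ along a segment of length $\ell$ is at most $C\ell^\alpha$. Also $\min\{\lambda^{\alpha-1}\ell,\lambda^\alpha\}\le\ell^\alpha$. These facts give the Hölder bound in $u$ and in $z$, respectively. It persists in the variables $(z,w)$ because $|\gamma'|=a\le1$.

Now use the variables $(z,w)$, and fix a direction $(\zeta,\eta)\in\mathbb R\times\mathbb C$. Since $0\le S\le\omega$ and $\omega a^2\le1$,
$$-\langle DB(\zeta,\eta),\eta\rangle=-\langle S(\eta-\zeta\gamma'),\eta\rangle\le-\tfrac12\langle S\eta,\eta\rangle+\tfrac12\zeta^2.$$
The quantity $\langle DA(\zeta,\eta),\eta\rangle$ vanishes for $s<2\delta$, where $A=i\omega w$, and for $s>3\lambda$. In between, the $z$-derivative of $A$ at fixed $w$ has modulus at most $\omega a+11s^{\alpha-1}a\le12\omega a$. There we also have $(\omega a)^2\le3s^{\alpha-1}$ by (5.1). Thus
$$|\langle DA(\zeta,\eta),\eta\rangle|\le11s^{\alpha-1}|\eta|^2+12\omega a|\zeta||\eta|\le29s^{\alpha-1}|\eta|^2+6\zeta^2.$$
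By (5.3) and the choice of $\Lambda$, we get $\langle DG_\pm(\zeta,\eta),\eta\rangle\le C\zeta^2$ a.e. Integration along almost every segment, followed by continuity, gives (5.2). □

Below, $c\in(0,1/2]$ is a sufficiently small constant depending only on $\alpha$.

**Theorem 5.2. (Exact Orders of Approximation)** *Let $0<\alpha<1$ and $1\le p\le\infty$. The worst-case errors under (A1) and (A2) satisfy the following.*

**(i)** *If $\dim H\ge3$, then $E_{\rm eq}(h)\asymp h^\rho$ and $D^p_{\rm eq}(h)\asymp h^{\alpha\rho}$.*

**(ii)** *If $\dim H=2$ and $\alpha\ne1/2$, then $E_{\rm eq}(h)\asymp h^{\min\{1,1/(2-2\alpha)\}}$. If $\dim H=2$ and $\alpha=1/2$, then $h/C\le E_{\rm eq}(h)\le Ch\log^2(1/h)$ for small $h$.*

**(iii)** *If $\dim H\ge2$, then $E_{\rm inc}(h)\asymp h^{1/(2-\alpha)}$ and $D^p_{\rm inc}(h)\asymp h^{\alpha/(2-\alpha)}$. The lower bounds are attained both by two-valued and by segment-valued mappings.*

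**Proof.** The upper bounds are Proposition 2.2 and Theorems 3.3 and 4.2. For the lower bounds it suffices to take $p=1$. An example on a finite-dimensional subspace extends to $H$ by composition with the orthogonal projection.

**Part 1. Equations.** By Lemma 5.1 the field $F(z,w):=c\,(1,G_+(z,w))$ satisfies (A1) and (A2). For the straight vortex we drop the coordinate $z$ and obtain a planar field. Start from $(0,r)$, where $r:=a/\omega+\delta/2$. The solution is
$$x(t)=\big(ct,\ r\exp(ic\omega t)\big),$$
along which $|u|=\delta/2$.

Put $\vartheta:=c\omega h$ and $b:=k\vartheta^2r=c^2h\omega^2r$. Suppose that $b\le\delta/2$. Then $k\vartheta^2\le1$, and for $j\le k$
$$|(1+i\vartheta)^j-\exp(ij\vartheta)|\le\tfrac12k\vartheta^2(1+\vartheta^2)^{k/2}\le k\vartheta^2.$$
So the points $(ct_j,w_j)$ with $w_j:=r(1+i\vartheta)^j$ lie in the core. By induction they are the vertices of the Euler polygon. They satisfy
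$$|w_j|-r\ge r\big(\sqrt{1+j\vartheta^2}-1\big)\ge bt_j/3.$$
On the $j$th cell the $w$-components of $\dot y$ and $\dot x$ have moduli $c\omega|w_j|$ and $c\omega r$. Hence for $k\ge2$
$$|y(1)-x(1)|\ge b/3,\qquad\|\dot y-\dot x\|_{L^1}\ge c\omega b/12.\tag{5.4}$$

We make three choices, each with $b\le\delta/2$.

- The straight vortex with $\delta=1$ gives $b=c^2h/2$.
- The straight vortex with $\delta=h^{1/(2-2\alpha)}$ gives $b=c^2\delta/2$.
- For the helical vortex, $a\ge\delta^\alpha=\omega\delta$, so $\omega a\le\omega^2r\le2\omega a$. Since $\omega a=\omega^{1-\sigma}=\delta^{1-1/\rho}$, the choice $\delta=h^\rho$ gives $c^2\delta\le b\le2c^2\delta$.

As $\omega\delta=\delta^\alpha$, (5.4) proves (i) and (ii).

**Part 2. Inclusions.** Take the straight vortex with $\delta=h^{1/(2-\alpha)}$, and let $x_0=0\in\mathbb C$. Define
$$F(w):=\big\{c\big(\nu(1+A(w))-\Lambda B(w)\big)\ \big|\ \nu\in U\big\},$$
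where $U=\{-1,1\}$ or $U=[-1,1]$. For fixed $\nu$ the velocity is a convex combination of $c(1+G_+)$ and $c(-1+G_-)$. Lemma 5.1 therefore gives (A1) and (A2).

Consider the Euler polygon $y$ with $\nu=(-1)^j$ on the $j$th cell. Put $\zeta_j:=1+i\omega y(t_j)$. While the vertices stay in the core,
$$\dot y=c(-1)^j\zeta_j,\qquad\zeta_{j+1}=\big(1+(-1)^ji\vartheta\big)\zeta_j,$$
where $\vartheta=c\omega h=c\delta$. Thus $\zeta_{2m}=(1+\vartheta^2)^m$. Since $k\vartheta^2=c^2\delta^\alpha$, we have, uniformly in $j$ as $h\downarrow0$,
$$\zeta_j=1+\tfrac12c^2\delta^\alpha t_j+o(\delta^\alpha),\qquad y(t_j)=-\tfrac i2c^2\delta t_j+o(\delta).\tag{5.5}$$
In particular, for small $h$ the vertices never leave the core.

No exact solution can follow this drift. Indeed, put
$$\psi(s):=\omega\int_0^s\chi(\xi)\min\{\xi,2\delta\}\,d\xi\in[0,6\delta^{1+\alpha}],\qquad\Psi(w):=\psi(|w|)-\operatorname{Im}w.$$
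Then $1+A=i\nabla\Psi$. Along any solution $x$ of (1.1), at a.e. time with $x\ne0$,
$$\tfrac d{dt}\Psi(x)=-c\Lambda\phi(|x|)\big(\psi'(|x|)-\operatorname{Im}x/|x|\big).$$
If $\Psi(x)>6\delta^{1+\alpha}$, then $\operatorname{Im}x<0$ and this derivative is nonpositive. Hence $\Psi(x)\le6\delta^{1+\alpha}$ on $T$, and so
$$\operatorname{Im}x(t)\ge-6\delta^{1+\alpha}.\tag{5.6}$$
By (5.5), $|y(1)-x(1)|\ge c^2\delta/2-o(\delta)$ uniformly over all solutions $x$.

For the derivatives, (5.6) gives $\operatorname{Re}A(x)=-\psi'(|x|)\operatorname{Im}x/|x|\le6\delta^{2\alpha}$. Since $|A|\le1$ for small $h$, it follows that $|\operatorname{Re}(1+A(x))|\le1+6\delta^{2\alpha}$. Let $s(t):=(-1)^j$ on the $j$th cell. The mapping $B$ is bounded and $\omega$-Lipschitz by (5.3). Pairing adjacent cells therefore shows that $|\int_Ts\,B(x)\,dt|\le C\omega h=C\delta$. Together with (5.5) this yields
$$\|\dot y-\dot x\|_{L^1}\ge\operatorname{Re}\int_Ts\,(\dot y-\dot x)\,dt\ge\tfrac14c^3\delta^\alpha-o(\delta^\alpha),$$
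again uniformly in $x$. This proves (iii). □

The fields above depend on $h$. The exponent $\rho$ cannot be improved even when the field is fixed first.

**Theorem 5.3. (Sharpness for a Fixed Equation)** *For every positive sequence $\epsilon_k\to0$ there is a single-valued $F$ on $\mathbb R^3$ satisfying (A1) and (A2) such that, with $x_0=0$ and $h=1/k$,*
$$\max_T|y-x|\ge\epsilon_kh^\rho\quad\text{for infinitely many }k.$$

**Proof.** For $n\ge1$ let $\beta_n\colon\mathbb R\to[0,1]$ be Lipschitz, supported in $I_n:=[c2^{-n},c2^{1-n}]$, and equal to $1$ on the middle third of $I_n$. Put
$$Z_n(z):=\int_0^z\beta_n,\qquad\ell_n:=2^{-n}/3,\qquad h_n:=1/k_n,\qquad\delta_n:=(c^2\ell_nh_n/24)^\rho,$$
where the increasing integers $k_n$ are taken as large as needed below. Let $G^n$ be the mapping $G_+$ with $\delta=\delta_n$, straight if $\alpha\le1/3$ and helical otherwise. Denote its parameters by $\omega_n,\lambda_n,r_n$. By Part 1 of the preceding proof,
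$$\omega_n^2r_n\ge\tfrac12\delta_n^{1-1/\rho}.\tag{5.7}$$

For large $k_n$ we have $\sum r_n<\infty$, so
$$w^*(z):=\sum_nr_n\big(\exp(i\omega_nZ_n(z))-1\big)$$
is continuous. On $I_n$ it equals $o_n+r_n\exp(i\omega_nZ_n)$ for a constant $o_n$. Define
$$G(z,w):=\sum_n\beta_n(z)\,G^n\big(Z_n(z),w-o_n\big),\qquad F:=c\,(1,G).$$
Take $k_n$ so large that $\lambda_n^\alpha(1+\operatorname{Lip}\beta_n)\le1$. Since $Z_n$ is $1$-Lipschitz, Lemma 5.1 shows that each summand, viewed as a field on $\mathbb R^3$, has supremum norm, Hölder constant and OSL constant at most $C$. The summands live in the nonoverlapping slabs $I_n\times\mathbb C$ and vanish on their boundaries. Cutting a segment at the boundaries of the slabs containing its endpoints gives the same bounds for $G$ with $2C$. This constant does not depend on $c$, so $F$ satisfies (A1) and (A2). Its solution is $x(t)=(ct,w^*(ct))$.

Let $h=h_n$, and suppose that $\max_T|y-x|\le\delta_n/4$. On the time interval of length $\ell_n$ during which $ct$ lies in the middle third of $I_n$, the Euler vertices $(ct_j,w_j)$ then lie in the translated core. Hence
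$$w_{j+1}-o_n=(1+i\vartheta)(w_j-o_n),\qquad\vartheta:=c\omega_nh_n.$$
For large $k_n$ we have $\vartheta\le1$, and this interval contains at least $\ell_n/(2h_n)$ cells. The numbers $|w_j-o_n|$ stay within $\delta_n/4$ of $r_n$, so they are at least $r_n/2$ and grow by at least $r_n\vartheta^2/6$ per cell. By (5.7) their total growth is at least
$$c^2\ell_nh_n\omega_n^2r_n/12\ge\delta_n,$$
a contradiction. Thus the error exceeds $\delta_n/4$, which is at least $\epsilon_{k_n}h_n^\rho$ for large $k_n$. □

**Remark 5.4. (Sharpness of the Regularity Exponent)** In Part 1 of the proof of Theorem 5.2, take the straight vortex if $\alpha\le1/3$ and the helical one otherwise. For $s=\pi/(c\omega)$ we have $|\dot x(t+s)-\dot x(t)|=2c\omega r\ge c\omega^{-\sigma}$ for all $t$. Letting $\delta\downarrow0$ shows that $\sigma$ cannot be increased in Theorem 3.1 when $\dim H\ge3$.

**Remark 5.5. (Consequences for Dynamic Optimization)** For a $1$-Lipschitz terminal cost and no endpoint constraints, the infima over (1.1) and (1.2) differ by at most $Ch^{1/(2-\alpha)}$. By (5.5) and (5.6), this worst-case order is attained for the linear cost $\operatorname{Im}w$. Further, the discrete Bolza problems of [6, Section 5] enlarge the target set by a ball of radius $\eta_k$. With the target $\{x(1)\}$, estimate (5.4) shows that feasibility on uniform meshes requires $\eta_k\ge k^{-\rho}/C$ in the worst case, even for uncontrolled systems in $\mathbb R^3$.
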